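# Arrival Times of ISTA and FISTA on the LASSO Problem: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an underdetermined LASSO problem with a small regularization parameter, ISTA and FISTA spend a long time in constant step regimes before linear convergence sets in. We determine this time problem by problem, for any fixed matrix that gives unique solutions. If ISTA needs $K_{\rm I}$ iterations, then FISTA needs $\Theta(K_{\rm I}^{2/3})$, and the best nondecreasing sequence of momentum parameters needs $\sqrt{3K_{\rm I}\log K_{\rm I}}+O(\sqrt{K_{\rm I}})$. The lower bounds hold on each problem, and the constant $3$ does not depend on the data. We also find the exponent for momentum $1-\alpha/k$ and a two-term formula for constant momentum.

## 1. Introduction

The LASSO problem is

$$\min_{x\in\mathbb R^n}F(x)=\tfrac12\|Ax-b\|^2+\lambda\|x\|_1, \tag{1.1}$$

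where $A\in\mathbb R^{m\times n}$ and $\lambda>0$. We consider matrices with a nontrivial kernel, as in compressed sensing. Let $L=\|A^TA\|$ and let $\mathrm{Shr}$ denote soft thresholding. Two standard methods for (1.1) have the form

$$y^k=x^k+\tau_k(x^k-x^{k-1}),\qquad x^{k+1}=\mathrm{Shr}_{\lambda/L}\big(y^k-\tfrac1LA^T(Ay^k-b)\big), \tag{1.2}$$

with $x^{-1}=x^0$. ISTA uses $\tau_k=0$, and FISTA [4] uses $\tau_k\approx1-3/k$.

Tao, Boley and Zhang [18] divided these iterations into regimes according to the sign pattern, or *flag*, of the iterate. When the active columns of $A$ are independent, the iteration contracts linearly (regime [A]). When they are dependent, it typically drifts with a constant step (regime [B]). They showed that FISTA is eventually slower than ISTA in the final regime. They attributed its overall advantage to regime [B], where momentum lengthens the step by the factor $1/(1-\tau)$.

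That comparison concerns one regime entered at a common point. The two methods visit different regimes, since FISTA overshoots and has to return. This raises a question: *if ISTA leaves the constant step regimes for good after $K_{\rm I}$ iterations, when does FISTA do so on the same problem?* The factor $1/(1-\tau_k)\approx k/3$ suggests the answer $\sqrt{K_{\rm I}}$, and so do the global rates $O(1/k)$ and $O(1/k^2)$.

In this work we show that the square root is never attained. Under the assumptions of Section 2, the corresponding time $K$ for (1.2) is as follows.

| Momentum | Time $K$ | Result |
|---|---|---|
| FISTA | $\Theta(K_{\rm I}^{2/3})$ | Theorem 5.2 |
| $\tau_k\approx1-\alpha/k$, $\alpha\ge0$ | $\Theta(K_{\rm I}^{(\alpha+3)/(2\alpha+3)})$ | Theorem 5.2 |
| $\tau_k=1-\gamma$, $\gamma\ge1/K_{\rm I}$ | $\gamma K_{\rm I}+\frac3{2\gamma}\log\min\{\gamma K_{\rm I},\frac1\gamma\}+O(\sqrt{K_{\rm I}}+\frac1\gamma)$ | Theorem 6.1 |
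| best nondecreasing $\tau_k$ | $\sqrt{3K_{\rm I}\log K_{\rm I}}+O(\sqrt{K_{\rm I}})$ | Theorem 6.2 |

The implied constants depend on $A$, but are uniform in $b$, $\lambda$ and $x^0$. The idea is to view the iterate as a particle in the polyhedral potential $\|x\|_1$ on a translate of $\ker A$. Once the particle oscillates, friction removes on average a fraction $\frac23(1-\tau_k)$ of its energy per step. The discretization removes a further amount of constant order, and this second loss ends the oscillation.

Upper bounds related to the identification of the active set are known for ISTA [6, 8, 12, 13] and for inertial methods [9, 17]. Bareilles and Iutzeler [3] give examples in which acceleration delays identification. The closest results to ours are of two kinds.

First, the smallest proximal gradient among $k$ FISTA iterates has norm $O(k^{-3/2})$; see [11] for steps below $1/L$, and [15] for smooth problems. This already gives the exponent $2/3$ as an upper bound for the first visit to a neighborhood of the solution. Second, the continuous model of FISTA [16] has the decay rate $t^{-2\alpha/3}$ on the function $|x|$ [1, 2]. Our Lyapunov function is a discrete relative of those in [1, 2, 16], and the damping added by discretization is studied for smooth functions in [15]. To our knowledge, the lower bounds on each problem, the exponents for general $\alpha$, and the last two formulas in the table are new.

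Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms are natural. For a positive semidefinite matrix $M$ we write $\langle v,w\rangle_M=v^TMw$ and $\|v\|_M^2=v^TMv$.

Section 2 fixes the setting. Section 3 introduces the energy and its companion identities, and Section 4 relates them to the regimes. The two-thirds law is proved in Section 5. Section 6 treats constant and optimal momentum. Section 7 gives two examples.

## 2. Preliminaries

### 2.1. Scaling and optimality condition

Replace $x$, $A$, $b$ by $Lx/\lambda$, $A/\sqrt L$, $\sqrt L\,b/\lambda$. This preserves the form of (1.1) and (1.2), as well as all flags. We therefore assume $\lambda=L=1$ unless stated otherwise.

Put $Q=A^TA$ and $M=I-Q$, so that $0\preceq M\preceq I$. Let $\kappa$ be the smallest nonzero eigenvalue of $Q$, and let $P$ be the orthogonal projector onto $\ker A$. A point $x^*$ is optimal exactly when $s^*=A^T(b-Ax^*)$ belongs to $\partial\|x^*\|_1$. We define

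$$\varphi(z)=\|x^*+z\|_1-\|x^*\|_1,\qquad f(z)=F(x^*+z)-F(x^*)=\tfrac12\|Az\|^2+\varphi(z)-\langle s^*,z\rangle. \tag{2.1}$$

### 2.2. Uniqueness

We assume the following about the matrix.

**(U)** $A\neq0$, $\ker A\ne\{0\}$, and (1.1) has a unique solution for every $b$ and $\lambda>0$.

If $m<n$ and the entries of $A$ have a joint density, then (U) holds with probability one [19, Lemma 4].

Call $x$ *independent* if the columns of $A$ indexed by its support are linearly independent, and *dependent* otherwise.

**Lemma 2.1.** *There are $\mu,c_1>0$, depending only on $A$, with the following properties.*

(a) *$\varphi(u)\ge\mu\|u\|$ for all $u\in\ker A$.*

(b) *For each $x$, either $\|Ps\|\ge\mu$ for all $s\in\partial\|x\|_1$, or else $x$ is independent and minimizes $\|\cdot\|_1$ on $x+\ker A$.*

(c) *$f(z)\ge c_1\min\{\|z\|,\|z\|^2\}$ for all $z$.*

*Proof.* (a) By convexity, $\varphi(u)\ge\varphi'(0;u)$. For $0\neq u\in\ker A$ and small $t>0$ we have $t\varphi'(0;u)=\varphi(tu)=f(tu)>0$. The function $\varphi'(0;\cdot)$ is continuous and depends only on $\mathrm{sign}(x^*)$. Minimize it over the unit sphere of $\ker A$ and over the finitely many sign vectors of solutions.

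(b) The set $\partial\|x\|_1$ is one of finitely many faces of $[-1,1]^n$. On the faces where $Ps$ never vanishes, compactness gives a common lower bound. Otherwise some $s=A^Tw$ lies in $\partial\|x\|_1$, and $x$ solves (1.1) with right-hand side $Ax+w$. By (U), $x$ is the only minimizer of $\|\cdot\|_1$ on $x+\ker A$. If a nonzero $u\in\ker A$ were supported in the support of $x$, then $\|x+tu\|_1$ would be affine near $t=0$, a contradiction.

(c) The function $\varphi-\langle s^*,\cdot\rangle$ is nonnegative and $2\sqrt n$-Lipschitz, and equals $\varphi$ on $\ker A$. Write $z=u+r$ with $u=Pz$. If $\|r\|\le\mu\|u\|/(4\sqrt n)$, use $f(z)\ge\mu\|u\|/2$. Otherwise use $f(z)\ge\kappa\|r\|^2/2$. ∎

### 2.3. ISTA and FISTA iteration

A *schedule* is a sequence $0\le\tau_0\le\tau_1\le\dots\le1$. We write

$$\gamma_k=1-\tau_k,\qquad\Gamma_k=\sum_{j<k}\gamma_j.$$

A schedule has *type* $\alpha\ge0$ if $\sum_{k\ge1}|\gamma_k-\alpha/k|<\infty$.

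FISTA uses $\tau_k=(t_k-1)/t_{k+1}$, where $t_0=t_1=1$ and $t_{k+1}=\frac12+(t_k^2+\frac14)^{1/2}$ for $k\ge1$. The ratio increases with $t_k$, so this is a schedule. From $t_{k+1}-t_k=\frac12+O(1/t_k)$ we obtain $t_k=k/2+O(\log k)$ and $\gamma_k=3/k+O(k^{-2}\log k)$. Thus FISTA has type $3$.

### 2.4. The arrival time

The flag of $x^k$ is $d=\mathrm{sign}(x^k)$. It belongs to regime [A] of [18] when $M\,\mathrm{diag}(d)^2$ has spectral radius less than one, which is the case exactly when $x^k$ is independent. Dependent iterates have the flags of regime [B] or of its degenerate variant [C].

The *arrival time* $K$ of a schedule is the index of the last dependent iterate, with $K=0$ if there is none. We write $K_{\rm I}$ for the arrival time of ISTA with the same $A,b,\lambda,x^0$. This definition does not require strict complementarity. When that condition holds, the final regime begins shortly after $K$; see Lemma 4.1(c).

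Our large parameter is $R$, defined in the unscaled variables below. We assume throughout that

$$R:=\frac L\lambda\|P(x^0-x^*)\|\ge R_0,\qquad\frac L\lambda\|x^0-x^*\|\le\exp(R^{1/4}). \tag{2.2}$$

The second condition excludes only initial errors that lie almost exactly in the row space of $A$. For example, fix $A,b,x^0$ and let $\lambda\to0$. Then $x^*$ tends to the least squares solution $x^\dagger$ of minimal $l_1$ norm. If $P(x^0-x^\dagger)\ne0$, then $R$ has order $1/\lambda$, and (2.2) holds for all small $\lambda$.

The letters $c,C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. These constants, those in $O(\cdot)$, and the sufficiently large threshold $R_0$ depend only on $A$. In Section 5.2 they may also depend on the fixed schedule.

## 3. Auxiliary Variables and the Energy

### 3.1. The iteration as a second order recurrence

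Set

$$z^k=x^k-x^*,\qquad v^k=x^k-x^{k-1},\qquad u^k=Pz^k,\qquad r^k=z^k-u^k.$$

The shrinkage step subtracts a vector $s^{k+1}\in\partial\|x^{k+1}\|_1$, so (1.2) reads

$$z^{k+1}=M(z^k+\tau_kv^k)-(s^{k+1}-s^*). \tag{3.1}$$

For $k\geq1$ let $G^k=Qz^k+s^k-s^*\in\partial f(z^k)$. Rearranging (3.1), and then applying $P$, gives

$$M(v^{k+1}-\tau_kv^k)=-G^{k+1},\qquad Pv^{k+1}=\tau_kPv^k-Ps^{k+1}. \tag{3.2}$$

Since $v^0=0$, $\|s^k\|\le\sqrt n$ and the schedule is nondecreasing,

$$\|Pv^k\|\le\sqrt n\,k,\qquad\gamma_{k-1}\|Pv^k\|\le\sqrt n. \tag{3.3}$$

We will follow four scalar quantities, of which $E_k$ is the *energy*:

$$V_k=\|v^k\|_M^2,\qquad E_k=f(z^k)+\tfrac12V_k,\qquad p_k=\langle G^k,v^k\rangle,\qquad J_k=\langle z^k,v^k\rangle_M.$$

The first lemma shows that the row space component becomes bounded quickly.

**Lemma 3.1.** *There is an integer $k_0$ with $1\le k_0\le CR^{1/4}$ such that, for every schedule and all $k\ge k_0$:*

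(a) *$\|r^k\|$, $\|G^k\|$, $\gamma_k\|v^k\|$ and $\|v^{k+1}-v^k\|$ are at most $C$.*

(b) *$1+E_k\asymp1+\|u^k\|+\|Pv^k\|^2\asymp1+\|z^k\|+\|v^k\|^2$. In particular, $|p_k|\le C(1+E_k)^{1/2}$ and $|J_k|\le C(1+E_k)^{3/2}$.*

(c) *$E_k\asymp R$ if $k\le c\sqrt R$.*

*Proof.* For $r,w$ in the row space, define the seminorm $\nu(r,w)=(\|r\|_Q^2+\|w\|_M^2)^{1/2}$. Given $\tau\in[0,1]$, put $r^+=M(r+\tau w)$, $w^+=r^+-r$ and $q=\tau w-w^+$. Then $Mq=Qr^+$, so the cross terms cancel in

$$\nu(r,w)^2\ge\|r^+-w^+\|_Q^2+\|w^++q\|_M^2=\nu(r^+,w^+)^2+\|w^+\|_Q^2+\|q\|_M^2.$$

Here $\|w^+\|_Q^2\ge\kappa\|w^+\|_M^2$ and $\|q\|_M^2\ge\|Mq\|^2\ge\kappa\|r^+\|_Q^2$. Hence $\nu(r,w)^2\ge(1+\kappa)\nu(r^+,w^+)^2$.

Let $\nu_k=\nu(r^k,r^k-r^{k-1})$. Since $\nu(w,w)=\|w\|$, equation (3.1) gives

$$\nu_{k+1}\le(1+\kappa)^{-1/2}\nu_k+2\sqrt n.$$

By (2.2), $\nu_0\le\exp(R^{1/4})$. So $\|r^k\|\le\nu_k/\sqrt\kappa\le C$ for all $k\ge k_0-1$, with $k_0$ as stated.

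Part (a) now follows from (3.2) and (3.3). Part (b) follows from (2.1), Lemma 2.1(a), and $\|Pv^k\|^2\le V_k\le\|v^k\|^2$. For (c), use (b), (3.3) and $\|u^k-u^0\|\le\sqrt n\,k^2$. ∎

### 3.2. Properties of $E_k$

Besides friction, each step causes a loss $\Lambda_k$. The next lemma bounds it from below, and also from above up to a telescoping term.

**Lemma 3.2.** *Define $\Lambda_k$ by*

$$E_k-E_{k+1}=(\gamma_k-\tfrac12\gamma_k^2)V_k+\Lambda_k. \tag{3.4}$$

(a) *For $k\ge0$, $\Lambda_k\ge\frac12\|G^{k+1}\|^2$ and $\Lambda_k\ge c\min\{1,E_{k+1}\}$. Hence $E_k$ decreases to zero and $x^k\to x^*$.*

(b) *For $k\ge k_0$, $\Lambda_k\le C+p_{k+1}-p_k$ and $E_k-E_{k+1}\le C\sqrt{1+E_k}$.*

(c) *If $k_0\le i\le j$ and $\gamma_i\le\frac18$, then $E_j\ge ce^{-8(\Gamma_j-\Gamma_i)}E_i-C(j-i+1)$.*

*Proof.* Take the inner product of the first equation in (3.2) with $v^{k+1}$. This gives

$$\Lambda_k=\tfrac12\|v^{k+1}-\tau_kv^k\|_M^2+B_k,\qquad B_k=f(z^k)-f(z^{k+1})+\langle G^{k+1},v^{k+1}\rangle\ge0.$$

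(a) Put $g=\|G^{k+1}\|$. Since $M\succeq M^2$, we have $\Lambda_k\ge g^2/2+B_k$. This proves the first bound, and also the second if $g\ge c_1/2$.

Suppose $g<c_1/2$. Convexity gives $f(z^{k+1})\le\langle G^{k+1},z^{k+1}\rangle$. With Lemma 2.1(c), this yields

$$\|z^{k+1}\|\le g/c_1,\qquad f(z^{k+1})\le g^2/c_1,\qquad B_k\ge f(z^k)-g\|z^k\|.$$

If $\|z^k\|\ge1$, then $B_k\ge c_1/2$. Otherwise $c_1\|z^k\|^2\le B_k+g\|z^k\|$, so $\|z^k\|^2\le C\Lambda_k$. In that case

$$E_{k+1}\le f(z^{k+1})+\|z^k\|^2+\|z^{k+1}\|^2\le C\Lambda_k.$$

(b) The subgradient inequality at $z^k$ gives

$$B_k\le\langle G^{k+1}-G^k,v^{k+1}\rangle=p_{k+1}-p_k-\langle G^k,v^{k+1}-v^k\rangle.$$

Both claims now follow from Lemma 3.1(a),(b).

(c) Let $\widehat E_k=E_k+p_k+C'$, with $C'$ so large that $E_k/2\le\widehat E_k\le C(1+E_k)$. By (b) and $V_k\le2E_k$, for $k\ge i$,

$$\widehat E_{k+1}\ge(1-4\gamma_k)\widehat E_k-C\ge e^{-8\gamma_k}\widehat E_k-C.$$

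Iterate this inequality. ∎

### 3.3. Properties of $J_k$

The following discrete virial identity is the source of the factor $2/3$. The term $\Delta_k$ measures the failure of $\|\cdot\|_1$ to be homogeneous about $x^*$.

**Lemma 3.3.** *For $k\ge k_0$,*

$$J_{k+1}-\tau_kJ_k=\tfrac32V_k-E_k-\Delta_k+O(\sqrt{1+E_k}), \tag{3.5}$$

*where*

$$0\le\Delta_k\le2\sum_{l:\ |x^*_l|\le C(1+E_k)}|x_l^*|. \tag{3.6}$$

*Proof.* By (3.2),

$$J_{k+1}-\tau_kJ_k=\tau_k\langle v^{k+1},v^k\rangle_M-\langle z^{k+1},G^{k+1}\rangle.$$

The first term is $V_k+O(\|v^k\|)$ by Lemma 3.1(a). Since $\langle s^{k+1},x^{k+1}\rangle=\|x^{k+1}\|_1$, formula (2.1) gives

$$\langle z^{k+1},G^{k+1}\rangle=f(z^{k+1})+\tfrac12\|Ar^{k+1}\|^2+\Delta_k,\qquad\Delta_k=\sum_l\big(|x_l^*|-s_l^{k+1}x_l^*\big).$$

The subgradients $G^k$ and $G^{k+1}$ are bounded, so $f(z^{k+1})=E_k-\frac12V_k+O(\|v^{k+1}\|)$. This proves (3.5).

The $l$-th term of $\Delta_k$ lies in $[0,2|x_l^*|]$. It vanishes if $|x_l^*|>\|z^{k+1}\|$, because then $x_l^{k+1}$ has the sign of $x_l^*$. Lemma 3.1(b) now gives (3.6). ∎

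## 4. Regimes

### 4.1. The energy determines the arrival time

We first show that dependent iterates keep occurring until the energy has fallen to a constant, and stop soon afterwards.

**Lemma 4.1.** (a) *$K\le k+C(1+E_k)$ for every $k\ge0$.*

(b) *There is a constant $E_*$ such that $k\ge k_0$ and $E_k\ge E_*$ imply $K\ge k$.*

(c) *Suppose strict complementarity holds, that is, $\delta=\min_l\big||x_l^*+s_l^*|-1\big|>0$. Then the flag takes its final value $\mathrm{sign}(x^*)$ for good at an iteration between $K$ and $K+C\log(2+1/\delta)$.*

*Proof.* (a) Suppose $x^{j+1}$ is dependent and $j\geq k$. By Lemma 2.1(b), $\|G^{j+1}\|\ge\|Ps^{j+1}\|\ge\mu$, so $E_j\ge\Lambda_j\ge\mu^2/2$. Lemma 3.2(a) gives $\Lambda_i\ge c$ for $k\le i<j$. Hence $c(j-k)\le E_k$.

(b) Consider the iterates with index at least $\max\{K+1,k_0\}$. They are all independent. If two of them have the same support, then

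$$\|x^i-x^{i'}\|\le C\|A(x^i-x^{i'})\|\le C\|r^i-r^{i'}\|\le C. \tag{4.1}$$

Fix an index $j$ in this range. Two of the iterates $x^j,\dots,x^{j+2^n}$ share a support; let their indices be $i<i'$. By Lemma 3.1(a), $x^{i'}-x^i=(i'-i)v^j+O(1)$. Thus (4.1) implies $\|v^j\|\le C$.

Now let $N>j$. Starting from $x^j$, jump to the last iterate up to $x^N$ with the same support, take one step if $x^N$ has not been reached, and repeat. There are at most $2^n$ rounds, and each covers a bounded distance. So $\|x^N-x^j\|\le C$. Letting $N\to\infty$ gives $\|z^j\|\le C$, and therefore $E_j\le C$. Take $E_*$ larger than this bound.

(c) The point $x^*$ is independent by Lemma 2.1(b), which gives the lower bound. By (b) and Lemma 3.1(c), $K\ge k_0$ and $E_{K+1}<E_*$. From then on, Lemma 3.2(a) gives $E_{k+1}\le E_k/(1+c)$, so $\|z^k\|$ decays geometrically. The argument of the shrinkage operator differs from $x^*+s^*$ by $M(z^k+\tau_kv^k)$. The flag is correct once this difference has norm less than $\delta$. ∎

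### 4.2. Following the constant step regimes

Let $\psi$ be the restriction of $\varphi$ to $\ker A$. Since $\psi$ is finite and convex, the problem

$$U'(t)\in-\partial\psi(U(t))\ \text{ a.e.},\qquad U(0)=u^0,$$

has a unique Lipschitz solution [5]. Its speed is at most $\sqrt n$, and $\frac{d}{dt}\frac12\|U\|^2\le-\psi(U)\le-\mu\|U\|$. So $U$ reaches zero at a finite time $T$ and stays there, and

$$\mu(T-t)_+\le\|U(t)\|\le\sqrt n\,(T-t)_+,\qquad T\asymp R. \tag{4.2}$$

The next lemma carries the speedup $1/(1-\tau)$ of [18, Section 6.1] across changes of flag. The shifted iterate in its proof is a standard device for momentum methods [7]. For the smooth analogue of the statement, see [10].

**Lemma 4.2.** *Let $N\ge1$ and $\gamma=\gamma_{N-1}>0$. There is a time $\sigma_N\in[0,N/\gamma]$ such that*

$$\|u^N-U(\sigma_N)\|\le C(\sqrt{\sigma_N}+k_0)/\gamma.$$

*For a constant schedule, $\sigma_N\ge N/\gamma-1/\gamma^2$.*

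*Proof.* Define $h_{N-1}=1$ and $h_{k-1}=1+\tau_kh_k$ for $1\le k<N$. Then $1\le h_k\le1/\gamma$. Put $\sigma_k=\sum_{j<k}h_j$. For a constant schedule, $h_k=(1-(1-\gamma)^{N-k})/\gamma$, which gives the last claim.

Let $\xi^0=u^0$ and $\xi^k=u^k+(h_{k-1}-1)Pv^k$ for $1\le k\le N$. Then $\xi^N=u^N$, and (3.2) gives $\xi^{k+1}=\xi^k-h_kPs^{k+1}$. Let $\xi(t)$ be the piecewise linear curve with $\xi(\sigma_k)=\xi^k$.

During the first $k_0$ pieces, $\|\xi-U\|\le2\sqrt n\,k_0/\gamma$. On a later piece $[\sigma_k,\sigma_{k+1}]$, (3.3) and Lemma 3.1(a) give $\|\xi-z^{k+1}\|\le C/\gamma^2$. Since $s^{k+1}\in\partial\varphi(z^{k+1})$ and $\varphi$ is Lipschitz,

$$\langle\xi-U,\xi'\rangle=\langle s^{k+1},U-\xi\rangle\le\varphi(U)-\varphi(\xi)+C/\gamma^2.$$

Also $-\langle\xi-U,U'\rangle\le\varphi(\xi)-\varphi(U)$. Adding gives $\frac d{dt}\|\xi-U\|^2\le C/\gamma^2$, and we integrate. ∎

**Proposition 4.3.** *$K_{\rm I}=T+O(\sqrt R)$. In particular, $K_{\rm I}\asymp R$.*

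*Proof.* For ISTA we have $\gamma=1$ and $\sigma_N=N$. Thus $\|u^N-U(N)\|\le C\sqrt R$ for $N\le\lceil T\rceil$.

At $N=\lceil T\rceil$ this gives $E_N\le C\sqrt R$, and Lemma 4.1(a) yields the upper bound. At $N=\lfloor T-C'\sqrt R\rfloor$, with $C'$ large, (4.2) gives $\|u^N\|\ge\sqrt R$. Then $E_N\ge E_*$, and Lemma 4.1(b) yields the lower bound. ∎

We also need a rough decay estimate for constant momentum.

**Lemma 4.4.** *There is a constant $C_2$ such that, if $\gamma_k\equiv\gamma>0$, $k_0\le i<j$ and $E_i\ge1$, then*

$$E_j\le C_2+\frac{C_2E_i(1/\gamma+\gamma E_i)}{j-i}.$$

*Proof.* By (3.5) and $\Delta_k\ge0$,

$$\tfrac12E_k-C\le\tfrac32V_k+J_k-J_{k+1}-\gamma J_k.$$

Sum over $i\le k<j$ and use $E_k\ge E_j$ on the left. On the right, (3.4) gives $\sum V_k\le2E_i/\gamma$. Next,

$$|J_i|+|J_j|\le CE_i^{3/2}\le CE_i(1/\gamma+\gamma E_i).$$

Finally, $2J_k\ge\|z^k\|_M^2-\|z^{k-1}\|_M^2$, so $-\sum J_k\le\frac12\|z^i-v^i\|^2\le CE_i^2$. ∎

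## 5. Light Damping: The Two-Thirds Law

### 5.1. An equation for the arrival time

At energy $E$, the natural time scale of an oscillation is $\sqrt E$. So the damping is light when $\gamma_k\sqrt{E_k}$ is small. Once this happens, the arrival time is determined by a scalar relation.

The constant $\bar E$ below will satisfy $\bar E\ge\max\{2,E_*,4C_2\}$. By Lemma 3.2(b), we may also require that

$$E_{k+1}\ge E_k/2\quad\text{whenever }k\ge k_0\text{ and }E_k\ge\bar E. \tag{5.1}$$

**Proposition 5.1.** *There are constants $\varepsilon\in(0,1]$ and $\bar E$ such that the following holds for every schedule. If $a\ge k_0$, $E_a\ge\bar E$ and $\gamma_a^2E_a\le\varepsilon^2$, then*

$$\sum_{k=a}^{K}\exp\big(\tfrac23(\Gamma_k-\Gamma_a)\big)\asymp E_a. \tag{5.2}$$

*Proof.* Let $a'$ be the first index after $a$ with $E_{a'}<\bar E$. By (5.1), $E_{a'}\ge1$. Put $\varepsilon_k=\gamma_k\sqrt{E_k}$. This sequence is nonincreasing, and $\gamma_k\le\varepsilon_k\le\varepsilon$ for $a\le k\le a'$. The proof has four steps. The constants in the first three do not depend on $\varepsilon$ or $\bar E$.

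(a) *A corrected energy.* For $\theta\in\{0,1\}$ define

$$H_k=E_k+\tfrac23\gamma_kJ_k+\theta p_k,\qquad\Lambda_k^\theta=\Lambda_k-\theta(p_{k+1}-p_k).$$

By Lemma 3.2,

$$\Lambda_k^0\ge c,\qquad\Lambda_k^1\le C\qquad(a\le k<a'). \tag{5.3}$$

By Lemma 3.1(b), $|H_k-E_k|\le C(\varepsilon_k+E_k^{-1/2})E_k$. For small $\varepsilon$ and large $\bar E$, it follows that $E_k/2\le H_k\le2E_k$ on $[a,a']$.

Now combine (3.4) and (3.5) with the identity

$$\gamma_{k+1}J_{k+1}-\gamma_kJ_k=\gamma_k(J_{k+1}-\tau_kJ_k)-\gamma_k^2J_k-(\gamma_k-\gamma_{k+1})J_{k+1}.$$

The terms $\gamma_kV_k$ cancel, and we obtain

$$H_{k+1}-H_k=-\tfrac23\gamma_k(E_k+\Delta_k)-\Lambda_k^\theta+O\big(\gamma_kE_k^{1/2}+(\gamma_k^2+\gamma_k-\gamma_{k+1})E_k^{3/2}\big).$$

Set

$$\eta_k=\gamma_k(\varepsilon_k+E_k^{-1/2})+\varepsilon_k-\varepsilon_{k+1},$$

and note that $(\gamma_k-\gamma_{k+1})\sqrt{E_k}\le\varepsilon_k-\varepsilon_{k+1}$. Using the bound on $|H_k-E_k|$, we get for $a\le k<a'$

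$$H_{k+1}=e^{-2\gamma_k/3}H_k-\tfrac23\gamma_k\Delta_k-\Lambda_k^\theta+O(\eta_kH_k). \tag{5.4}$$

(b) *Rough decay.* Take $\theta=0$ in (5.4), and drop the nonpositive terms containing $\Delta_k$ and $\Lambda_k^0$. For small $\varepsilon$ and large $\bar E$,

$$H_{k+1}\le H_k\exp(-\tfrac23\gamma_k+C\eta_k)\le H_k\exp\big(-\tfrac12\gamma_k+C(\varepsilon_k-\varepsilon_{k+1})\big).$$

Consequently

$$E_j\le CE_ie^{-(\Gamma_j-\Gamma_i)/2}\qquad(a\le i\le j\le a'). \tag{5.5}$$

(c) *The errors are summable.* Since $0\le\gamma_k\le1$, comparison with an integral gives

$$\sum_k\gamma_ke^{-|\Gamma_k-\Gamma_j|/4}\le C\quad\text{for every }j. \tag{5.6}$$

By (5.5),

$$\varepsilon_k\le Ce^{-(\Gamma_k-\Gamma_a)/4},\qquad E_k^{-1/2}\le Ce^{-(\Gamma_{a'}-\Gamma_k)/4}.$$

Hence $\sum_{a\le k<a'}\eta_k\le C$.

Next fix a coordinate $l$. The indices $k\in[a,a')$ at which it contributes to the sum in (3.6), if there are any, form an interval $[a,j]$. Moreover $|x_l^*|\le CE_j$. By (5.5) and (5.6),

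$$\sum_{k=a}^j\gamma_k\frac{|x_l^*|}{E_k}\le C\sum_{k=a}^j\gamma_k\frac{E_j}{E_k}\le C.$$

Summing over $l$ gives $\sum_{a\le k<a'}\gamma_k\Delta_k/E_k\le C$, whatever the sizes of the entries of $x^*$.

(d) *Conclusion.* Each of $\eta_k$ and $\gamma_k\Delta_k/E_k$ is at most $C\varepsilon$. So for small $\varepsilon$, (5.4) and step (c) give

$$H_{k+1}=e^{-2\gamma_k/3+\zeta_k}H_k-\Lambda_k^\theta,\qquad\sum_{a\le k<a'}|\zeta_k|\le C.$$

We now fix $\varepsilon$ and $\bar E$. Let $W_k=\exp(\frac23(\Gamma_k-\Gamma_a))$ and $\omega_k=W_k\exp(-\sum_{a\le j<k}\zeta_j)$. Then $\omega_k\asymp W_k\asymp W_{k+1}$, and telescoping yields

$$H_a=\omega_{a'}H_{a'}+\sum_{k=a}^{a'-1}\omega_{k+1}\Lambda_k^\theta.$$

With $\theta=0$, (5.3) gives $E_a\ge c\sum_{k=a}^{a'-1}W_k$. With $\theta=1$, (5.3) and $H_{a'}\le2\bar E$ give $E_a\le C\sum_{k=a}^{a'-1}W_k$.

Finally, $a'-1\le K\le a'+C$ by Lemma 4.1. Extending the sum to $K$ therefore changes it by a bounded factor. ∎

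### 5.2. The arrival time of FISTA

We can now prove the first main result.

**Theorem 5.2.** *Assume (U) and (2.2). For a fixed schedule of type $\alpha\ge0$,*

$$K\asymp K_{\rm I}^{(\alpha+3)/(2\alpha+3)}.$$

*In particular, FISTA has $K\asymp K_{\rm I}^{2/3}$.*

*Proof.* For $1\le i\le j$ we have $\Gamma_j-\Gamma_i=\alpha\log(j/i)+O(1)$. Since $\gamma_k$ is nonincreasing, it follows that $\gamma_k\le C/k$. Also $E_k\le CR$ for $k\ge k_0$. So $a=\lceil C'\sqrt R\rceil$ satisfies $\gamma_a^2E_a\le\varepsilon^2$ if $C'$ is large.

Take $i=\lfloor c\sqrt R\rfloor$ as in Lemma 3.1(c). Then $\Gamma_a-\Gamma_i\le C$, and Lemma 3.2(c) gives $E_a\ge cR-C\sqrt R$. Thus $E_a\asymp R$, and (5.2) becomes

$$\sum_{k=a}^K(k/a)^{2\alpha/3}\asymp R.$$

If $K\le2a$, the left side would be $O(\sqrt R)$. So $K>2a$, and

$$K^{1+2\alpha/3}\asymp Ra^{2\alpha/3}\asymp R^{1+\alpha/3}.$$

Proposition 4.3 completes the proof. ∎

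FISTA does leave its regimes quickly, as predicted in [18]. The next result shows that it must pass through many of them.

**Proposition 5.3.** *Under the assumptions of Theorem 5.2, the flag changes at least $c\sqrt K$ times. For FISTA this is at least $cK_{\rm I}^{1/3}$.*

*Proof.* Let $K/2\le k\le3K/4$. Lemma 4.1(a) gives $E_k\ge cK$. Proposition 5.1, started at $k$, gives $E_k\le CK$. Hence $\|v^k\|\le C\sqrt K$ and $\gamma_k\|v^k\|\le C/\sqrt K$.

Suppose that $x^i,\dots,x^j$ share a flag, where $i<j$ lie in this window. Assume first that the first alternative of Lemma 2.1(b) fails for this flag. Then $\varphi(z^k)\le\varphi(r^k)\le C$ for $k=i,i+1$. By Lemma 2.1(a), both $z^i$ and $z^{i+1}$ are bounded. So $E_{i+1}\le C$, a contradiction.

Therefore the first alternative holds, and the mean $\bar s$ of $s^{i+1},\dots,s^j$ satisfies $\|P\bar s\|\ge\mu$. Summing the second equation in (3.2) gives

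$$\mu(j-i)\le C\sqrt K+C(j-i)/\sqrt K.$$

Thus $j-i\le C\sqrt K$, and the window contains at least $c\sqrt K$ changes. ∎

## 6. Acceleration

The exponent in Theorem 5.2 tends to $1/2$ as $\alpha\to\infty$. We now determine how close a schedule can come to the square root.

### 6.1. Constant momentum

With constant momentum, the iterates first follow the path of ISTA at $1/\gamma$ times its speed, and then oscillate. Each phase contributes one term.

**Theorem 6.1.** *Assume (U) and (2.2). Let $\tau_k\equiv1-\gamma$ with $1/K_{\rm I}\le\gamma\le1$. Then, uniformly in $\gamma$,*

$$K=\gamma K_{\rm I}+\frac3{2\gamma}\log\min\Big\{\gamma K_{\rm I},\frac1\gamma\Big\}+O\Big(\sqrt{K_{\rm I}}+\frac1\gamma\Big). \tag{6.1}$$

*Proof.* Let $\vartheta=\max\{\varepsilon^2/\gamma^2,2\bar E\}$, and let $a$ be the first index $a\ge k_0$ with $E_a\le\vartheta$.

(a) Suppose $i\ge k_0$ and $E_i>\vartheta$. Then $1\le1/\gamma\le\gamma E_i/\varepsilon^2$ and $E_i\ge4C_2$. By Lemma 4.4, the energy is halved within $C\gamma E_i$ steps. Summing a geometric series gives

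$$a\le i+C\gamma E_i\qquad\text{for all }i\ge k_0. \tag{6.2}$$

(b) We claim that $a=\gamma T+O(\sqrt R)$. If $\gamma\le R^{-1/2}$, then $\gamma T=O(\sqrt R)$, and $a=O(\sqrt R)$ by (6.2) with $i=k_0$. So assume $\gamma>R^{-1/2}$.

For the upper bound take $N=\lceil\gamma T+1/\gamma\rceil\ge k_0$. In Lemma 4.2 we have $T\le\sigma_N\le CR$, so $\|u^N\|\le C\sqrt R/\gamma$. By (3.3), $\|Pv^N\|^2\le n/\gamma^2\le n\sqrt R/\gamma$. Thus $E_N\le C\sqrt R/\gamma$, and (6.2) gives $a\le\gamma T+C\sqrt R$.

For the lower bound take $N=\lfloor\gamma T-C'\sqrt R\rfloor$. If $N<k_0$, then $a>N$. Otherwise $\sigma_N\le T-C'\sqrt R/\gamma$, and Lemma 4.2 with (4.2) gives

$$\|u^N\|\ge(\mu C'-C)\sqrt R/\gamma.$$

Since $\vartheta\le C\sqrt R/\gamma$, a large $C'$ ensures $E_N>\vartheta$. Again $a>N$. This proves the claim. By Proposition 4.3, $a=\gamma K_{\rm I}+O(\sqrt{K_{\rm I}})$.

(c) If $\vartheta=2\bar E$, then $\gamma\ge c$, and the logarithmic term in (6.1) is $O(1)$. Also $a>k_0$, so Lemma 4.1 gives $K=a+O(1)$. This proves (6.1) in this case.

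Otherwise $\vartheta=\varepsilon^2/\gamma^2$. If $a=k_0$, then $E_a\asymp R$. If $a>k_0$, then $\vartheta/2\le E_a\le\vartheta\le CR$ by (5.1). In both cases $E_a\ge\bar E$ and $E_a\asymp\min\{R,\gamma^{-2}\}$. Summing the geometric series in (5.2), we find

$$e^{2\gamma(K+1-a)/3}\asymp1+\gamma E_a\asymp\min\{\gamma K_{\rm I},1/\gamma\}.$$

Take logarithms and use step (b). ∎

### 6.2. The best schedule

In the next theorem the schedule may be chosen with full knowledge of $A$, $b$, $\lambda$ and $x^0$. The lower bound therefore also covers every adaptive rule that keeps the momentum in $[0,1]$ and never decreases it.

**Theorem 6.2.** *Assume (U) and (2.2). Then*

$$\min_{0\le\tau_0\le\tau_1\le\dots\le1}K=\sqrt{3K_{\rm I}\log K_{\rm I}}+O(\sqrt{K_{\rm I}}).$$

*The constant momentum $\tau=1-\sqrt{3\log K_{\rm I}/(4K_{\rm I})}$ attains this value within the stated error.*

*Proof.* For the stated momentum, $\log(1/\gamma)\le\frac12\log K_{\rm I}$. So each of the two main terms in (6.1) is at most $\frac12\sqrt{3K_{\rm I}\log K_{\rm I}}$, and the error is $O(\sqrt{K_{\rm I}})$. This proves the upper bound.

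For the lower bound, Proposition 4.3 reduces the claim to $K\ge\sqrt{3T\log T}-C\sqrt R$. We may assume $K\le\sqrt{3T\log T}$. Let $a$ be the first index $a\ge k_0$ with $E_a\le R/\log^2R$. Then $a>k_0$. By (5.1) and Lemma 4.1(b), $E_a\ge R/(2\log^2R)$ and $a\le K$. Put $\gamma=\gamma_{a-1}$.

(a) *The damping is light after $a$.* Lemma 3.1(b) gives $\|u^a\|\le CR/\log^2R\le R/2$. By (3.3) and monotonicity of the schedule,

$$\gamma R/2\le\gamma\sum_{k=1}^a\|Pv^k\|\le\sqrt n\,a.$$

Hence

$$\gamma\le C\sqrt{\log R/R}. \tag{6.3}$$

In particular, $\gamma_a^2E_a\le C/\log R\le\varepsilon^2$.

(b) *The time after $a$.* Since $\gamma_k\le\gamma$ for $k\ge a$, Proposition 5.1 gives

$$cR/\log^2R\le Ke^{2\gamma(K-a)/3}.$$

Using $K\le C\sqrt{R\log R}$, we obtain

$$\gamma(K-a)\ge\tfrac34\log T-C\log\log R.$$

This implies $\gamma\ge c\sqrt{\log R/R}$, and therefore

$$K-a\ge\frac{3\log T}{4\gamma}-C\sqrt R. \tag{6.4}$$

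(c) *The time before $a$.* Apply Lemma 4.2 with $N=a$. Here $\sigma_a\le a/\gamma\le CR$. By (4.2),

$$\mu(T-a/\gamma)\le\|U(\sigma_a)\|\le CR/\log^2R+C\sqrt R/\gamma.$$

With (6.3), this gives $a\ge\gamma T-C\sqrt R$. Adding (6.4) and using the inequality of arithmetic and geometric means,

$$K\ge\gamma T+\frac{3\log T}{4\gamma}-C\sqrt R\ge\sqrt{3T\log T}-C\sqrt R.\qquad∎$$

The monotonicity assumption cannot be dropped, as the classical restart argument shows (see [14]). FISTA satisfies $f(z^k)\le2\|z^0\|^2/(k+1)^2$ [4]. By Lemma 2.1(c), a run of $C\sqrt{\|z\|}$ steps halves any error with $\|z\|\ge2$. So $k_0$ ISTA steps, followed by such runs and then by ISTA, give arrival in $O(\sqrt{K_{\rm I}})$ iterations. On every problem satisfying (U) and (2.2), suitably timed restarts thus beat all nondecreasing schedules by a factor of at least $c\sqrt{\log K_{\rm I}}$.

## 7. Examples

**Example 1.** In unscaled variables, let $A=(1\ \ 2)$, $b=5$ and $x^0=0$. Then $L=5$, (U) holds, and $x^*=(0,(10-\lambda)/4)$ for $\lambda<10$. The kernel is spanned by $(2,-1)/\sqrt5$, so $R=\sqrt5(10-\lambda)/(4\lambda)$. Between $0$ and $u^0$ the function $\psi$ has slope $1/\sqrt5$, so $T=\sqrt5R$. As $\lambda\to0$, our results give

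$$K_{\rm I}=\frac{25}{2\lambda}+O(\lambda^{-1/2}),\qquad K_{\rm FISTA}\asymp\lambda^{-2/3},\qquad\min K=\sqrt{\frac{75}{2\lambda}\log\frac1\lambda}+O(\lambda^{-1/2}).$$

For small $\lambda$ we have $\delta=1/2$, so the final regime begins $O(1)$ iterations after these times. Although there are only two unknowns, FISTA changes its flag at least $c\lambda^{-1/3}$ times.

**Example 2.** Tao, Boley and Zhang [18, Section 7] report a random $20\times40$ problem. ISTA reaches its final regime at iteration $4973$, after $25$ flag changes. FISTA does so at iteration $259$, after $42$ changes. For comparison, $4973^{2/3}\approx291$. These counts are consistent with Theorem 5.2 and Proposition 5.3, although one instance cannot test an exponent.

## 8. Conclusion

We have compared ISTA with its inertial variants over the whole sequence of constant step regimes, on each individual problem. FISTA reduces the arrival time to the two-thirds power of that of ISTA. The best nondecreasing schedule needs $\sqrt{3K_{\rm I}\log K_{\rm I}}$ iterations to leading order, and a constant momentum achieves this.

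The results are asymptotic for a fixed matrix. The implied constants and the threshold $R_0$ may grow rapidly with its dimensions, and we have not estimated them. We have also not determined whether $K/K_{\rm I}^{2/3}$ has a limit for FISTA as $\lambda\to0$. Our method would need the exact average of the loss $\Lambda_k$ for this, whereas (5.3) gives only its order.
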